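# Interaction Asymmetry from Light Transport: Provable Object Disentanglement under Occlusion, Shadows, and Reflections

Claude

*Autonomous unpublished manuscript*

## Abstract

Objects in an image hide, shade, and reflect one another. The principle of *interaction asymmetry* (Brady et al., 2025) proposes that they can still be disentangled, because interactions within an object are more complex than interactions between objects. Its existing formalizations, however, allow only polynomial interactions and need rank conditions. We show that the principle, measured at order one half, follows from the rendering equation. This holds for scenes built from smooth convex parts, with occlusion, soft shadows, and glossy interreflections of all orders. We deduce that the objects in such scenes are identifiable from unlabeled images. The guarantee is quantitative and covers every continuous autoencoder, with any latent dimension, finite resolution, and imperfect reconstruction. We also show that the objects in an unseen composition can be inferred, even though its image cannot be predicted. Finally, we extend the hierarchy of interaction orders to real orders $s$. Interaction asymmetry alone implies disentanglement for every non-integer $s>0$, and fails to do so for every integer $s\ge2$.

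## 1 Introduction

A person looking at a ball beside a polished vase sees two objects. This remains true when the ball hides part of the vase, darkens it, and appears in its surface, so that every pixel depends on both. Explaining how such a decomposition can be learned without supervision, and reused in new scenes, is a central aim of the theory of *disentanglement* and *compositional generalization*.

Early guarantees concerned objects that occupy disjoint pixels (Brady et al., 2023) or are added together (Lachapelle et al., 2023). Motivated by reflections in rendered scenes, Brady et al. (2025) proposed interaction asymmetry as a more general principle. They formalized it by requiring cross-object derivatives of some order $n+1$ to vanish. This makes all interactions polynomial, so two objects that do not interact while apart can never interact. Even occlusion is therefore excluded. Yet their method works on CLEVR, where occlusions, shadows, and reflections are common. This leaves a basic question: *do physically formed images satisfy interaction asymmetry, and is it enough to identify their objects?*

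We answer both parts affirmatively for a standard model of light transport. Moving an object by $\delta$ changes a strip of width $\delta$ along its outline, which has $L^2$ norm of order $\delta^{1/2}$. Two motions of the same object interact at this order. We prove that all interactions between different objects are of smaller order.

**Light Transport.** We derive this asymmetry from the rendering equation (Thm. 4.1). Its main consequence is that four nearby images can form an approximate parallelogram only if two of them arise from the other two by exchanging whole objects.

**Theory.** We show that any continuous autoencoder with small cross-slot interactions, whose recombined codes decode to valid images, keeps each object in one slot (Thm. 4.2). In the limit, this gives exact identifiability (Thm. 4.3, Cor. 4.4). We then prove compositional generalization for inference (Thm. 4.5), and disentanglement without a rank condition at all non-integer orders (Thm. 4.7).

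**Method.** At high resolution, a first-order penalty on the pixels shared by different slots suffices (Prop. 5.1).

**Notation.** We write $[K]=\{1,\dots,K\}$. For a latent $z=(z_1,\dots,z_K)$ we put $|z|=\max_k|z_k|$. Given a second latent $z'$ and $S\subseteq[K]$, the latent $z^S$ has slots $z'_k$ for $k\in S$ and $z_k$ otherwise. Images belong to $L^2(\Omega;\mathbb R^3)$ with $\Omega=(-1,1)^2$, and $\|\cdot\|$ is the $L^2$ norm. "Length" means one-dimensional Hausdorff measure.

## 2 Background

Observations are $x=f(z)$, where $z$ consists of slots $z_k\in\mathbb R^{m_k}$. We assume $m_k\ge2$ unless stated otherwise. The training latents fill a bounded, connected, open set $\mathcal Z_{\rm supp}$ with closure $\mathcal Z$. Their distribution is otherwise arbitrary. The generator $f$ is defined near $\mathcal Z$ and is injective on $\mathcal Z$. We put $\mathcal X_{\rm supp}=f(\mathcal Z_{\rm supp})$.

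The *Cartesian-product extension* $\mathcal Z_{\rm CPE}$ is the product of the projections of $\mathcal Z_{\rm supp}$ to the slots. The support is *aligned-connected* if its slices $\{z_k=\text{const}\}$ are connected.

**Definition 2.1 (Disentanglement).** Let $\hat f$ be a homeomorphism onto $\mathcal X_{\rm supp}$ from an open set of codes with $\hat K$ slots, and let $h=\hat f^{-1}\circ f$. The model $\hat f$ *groups* the slots if there is a surjection $\pi:[K]\to[\hat K]$ such that, near every point, each $h_l$ is an injective function of $(z_k)_{\pi(k)=l}$ alone. It *disentangles* them if also $\hat K=K$.

If $\hat f$ disentangles and the support is aligned-connected, then $h_{\pi(k)}$ is globally a function of $z_k$.

**Assumptions in Prior Work.** Brady et al. (2025) treat $n\le2$ under a rank condition called sufficient independence. Matthes et al. (2025) treat all integer orders under a related separability condition, and give further criteria based on sparse Jacobians. Nguyen and Fu (2025) constrain the convex geometry of the Jacobian. Kori et al. (2024) instead combine a mixture prior with piecewise affine decoders. These conditions are postulated, and we know of no verification of them for scenes with global illumination. Our starting point is the image formation process itself (Kajiya, 1986).

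**Definition 2.2 (Rendered Scenes).** A *rendered generator* is specified as follows.

*Geometry.* There are finitely many compact convex bodies in $\mathbb R^3$. Each boundary is parameterized by a smooth embedding $\xi\mapsto X(z,\xi)$ of its own copy of $S^2$, jointly smooth in $(z,\xi)$, with outer normal $n(z,\xi)$. Each body is fixed or depends on a single slot. *Object $k$* consists of the bodies that depend on $z_k$. The bodies are pairwise disjoint and avoid the origin, and the moving ones lie in $\{x_3>0\}$.

*Light.* In each color channel, the radiance leaving $\xi$ in direction $\omega$ is the bounded solution of
$$L_z(\xi,\omega)=E(z,\xi,\omega)+\int_{S^2}\rho(z,\xi,\omega,\theta)\,L^{\rm in}_z(\xi,\theta)\,\langle n,\theta\rangle_+\,d\theta. \tag{2.1}$$
Here $L_z^{\rm in}(\xi,\theta)=L_z(\xi',-\theta)$ if the ray from $\xi$ in direction $\theta$ first meets a body at $\xi'$. If the ray escapes, it equals the sky radiance $L_\infty(\theta)$. The emission $E$, reflectance $\rho$, and sky $L_\infty$ are arbitrary non-negative Lipschitz functions with $\int\rho\,\langle n,\theta\rangle_+d\theta\le\alpha<1$.

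*Camera.* The value $f(z)(p)$ is the radiance that reaches a pinhole at the origin along the ray through $(p,1)$.

Equation (2.1) has a unique bounded Borel solution by the contraction principle. The *outline* $\Gamma_k(z_k)$ is the union of the boundaries of the projections of the bodies of object $k$.

**Non-Differentiable Image Manifolds.** Donoho and Grimes (2005) and Wakin et al. (2005) observed that moving edges make image manifolds non-differentiable, with distances scaling as $\delta^{1/2}$. The separation of visibility terms from shading terms is also familiar in graphics (Arvo, 1994; Li et al., 2018). We build on both ideas, and apply them to second differences.

## 3 Interaction Asymmetry of Order One Half

Since $f$ is not differentiable, we measure interactions by finite differences. For four latents $a,b,c,d$, let
$$\square f(a,b,c,d)=f(a)-f(b)-f(c)+f(d).$$
This vanishes when the four images form a parallelogram. We compare it with
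$$\mu(a,b,c,d)=\max_k\,\min\big\{|a_k-b_k|+|c_k-d_k|,\ \ |a_k-c_k|+|b_k-d_k|\big\}.$$
Thus $\mu=0$ exactly when $b$ and $c$ are obtained from $a$ and $d$ by exchanging whole slots.

**Principle 3.1.** Two small changes to one object interact as strongly as they act. Small changes to different objects interact negligibly in comparison.

**Assumption 3.2 (Interaction Asymmetry of Order 1/2).** There are $\Lambda\ge1$ and $r>0$ such that, on $\mathcal Z$,
$$\Lambda^{-1}|z-z'|\le\|f(z)-f(z')\|^2\le\Lambda|z-z'|, \tag{3.1}$$
and the following two conditions hold.

(i) *Across slots.* Among quadruples with $\mu=0$, we have $\|\square f\|^2=o(|a-d|)$ uniformly as $|a-d|\to0$.

(ii) *Within slots.* Every quadruple of diameter at most $r$ satisfies $\mu\le\Lambda\|\square f\|^2$.

For two changes $v,w$ to the same slot, (ii) bounds the squared interaction below by $2\min(|v|,|w|)/\Lambda$. Condition (i) concerns small scales only. It prescribes no functional form for interactions, and they may be large over large distances.

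## 4 Theoretical Results

### 4.1 Rendered Scenes Satisfy Interaction Asymmetry

A pixel $p\in\Omega$ is an *edge point* of object $k$ if:

- its ray is tangent to a body of object $k$ at a point of positive Gauss curvature;
- the ray meets no body earlier and is tangent to no other body;
- the radiance leaving the point of tangency towards the camera differs from the radiance arriving from behind it.

At an edge point, let $\nu_p(v)=\langle n,D_{z_k}X\,v\rangle$ be the normal velocity of the surface under a change $v\in\mathbb R^{m_k}$.

**Theorem 4.1 (Asymmetry from Light Transport).** *A rendered generator satisfies Asm. 3.2 if, for every $z\in\mathcal Z$:*

*(N) outlines of different objects meet in sets of length zero;*

*(V) for every $k$ and all non-zero $v,w\in\mathbb R^{m_k}$, some edge point $p$ of object $k$ has $\nu_p(v)\nu_p(w)\neq0$.*

**Intuition.** Visibility is discontinuous, but (2.1) averages it over directions. Surface radiance, including all shadows and reflections, is therefore Lipschitz in $z$. Only the final step from surface to camera is not averaged. Each jump it creates moves with one object, and two motions of the same jump cannot act additively. The proof is in Appx. A.

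**Conditions on the Scene.** If slots describe positions, then (V) holds as soon as each object has *one* edge point, however much of it is hidden. Slots may also describe pose, size, or shape. For a positively curved, real-analytic family of bodies, it suffices that there is one edge point and that no $v\neq0$ leaves the entire outline stationary to first order. Both claims are proved in Appx. A.3.

### 4.2 Disentanglement

Consider any continuous encoder $\hat g$ and continuous decoder $\hat f$, with $\hat K$ slots of any sizes. Given two scenes $z,z'$ and a set $A\subseteq[\hat K]$, take the slots in $A$ from the code of $f(z')$ and the others from the code of $f(z)$. Let $y_A=y_A(z,z')$ be the decoded image. The *loss* $\ell(z,z')$ is the largest of the following terms.

- *Reconstruction:* $\|y_\emptyset-f(z)\|^2$ and $\|y_{[\hat K]}-f(z')\|^2$.
- *Validity:* $\operatorname{dist}(y_A,f(\mathcal Z))^2$, for all $A$.
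- *Interaction:* $\|y_\emptyset-y_A-y_{A'}+y_{A\cup A'}\|^2$, for all disjoint $A,A'$.

Each term depends only on the images and the model. Validity takes the place of a latent bottleneck. Recombined codes were also used, for a different purpose, by Wiedemer et al. (2024).

**Theorem 4.2 (Disentanglement for Arbitrary Autoencoders).** *Let $f$ satisfy Asm. 3.2, let $0<\delta\le r/6$, and let $0<\varepsilon\le1/(500\Lambda)$. Let $U$ be a non-empty connected open set whose closed $\delta$-neighborhood lies in $\mathcal Z_{\rm supp}$, and put*
$$P=\{(z,z'):z\in U,\ |z'-z|\le\delta\}.$$
*If $\ell\le\varepsilon\delta$ on $P$, then there is a single map $\pi:[K]\to[\hat K]$ such that*
$$\big\|y_A(z,z')-f\big(z^{\pi^{-1}(A)}\big)\big\|^2\le324\,\Lambda^2\varepsilon\delta\qquad\text{for all }(z,z')\in P\text{ and all }A. \tag{4.1}$$

Exchanging model slot $l$ therefore exchanges the objects in $\pi^{-1}(l)$ and no others, with the scene correctly re-lit. The squared error is $O(\varepsilon)$ relative to the scale $\delta$ of the change.

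Call slot $l$ *active* if $\|y_{\{l\}}-y_\emptyset\|>19\Lambda\sqrt{\varepsilon\delta}$ somewhere on $P$. By (4.1), every active slot lies in the range of $\pi$. So at most $K$ slots are active, and if $K$ are active then each holds one object.

**Intuition.** The images $y_\emptyset,y_A,y_{A^c},y_{[\hat K]}$ nearly form a parallelogram on the data manifold. By Asm. 3.2(ii), it comes from exchanging some set of objects. Continuity prevents this set from changing between pairs.

**Theorem 4.3 (Exact Disentanglement).** *Let $f$ satisfy Asm. 3.2. Let $\hat f$ be a homeomorphism from an open set of codes onto $\mathcal X_{\rm supp}$, with $\hat g=\hat f^{-1}$. Suppose that, for all disjoint $A,A'$,*
$$\|y_\emptyset-y_A-y_{A'}+y_{A\cup A'}\|=o\big(\|f(z)-f(z')\|\big) \tag{4.2}$$
*as $z'\to z$, locally uniformly in $z$. Then $\hat f$ groups the slots. In particular $\hat K\le K$, and $\hat f$ disentangles the slots if $\hat K=K$.*

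The model need not be differentiable, and it need not know anything about rendering. Every generator satisfying Asm. 3.2, viewed as a model, satisfies (4.2) by (i) and (3.1). Applying the theorem in both directions gives identifiability.

**Corollary 4.4.** *If two rendered generators satisfying (N) and (V) produce the same training images, then they have the same number of objects, and each disentangles the slots of the other.*

The proofs of both theorems are in Appx. B.

### 4.3 Compositional Generalization

Training images cannot reveal which of two objects will hide the other if the two have never overlapped. Prediction of unseen compositions is thus impossible in general. We show that inference remains possible.

Say that two images *share an edge* if their sets of essential discontinuities meet in positive length. A value $u$ of model slot $l$ *matches* a test image $x^*$ if $x^*$ shares an edge with every image in some non-empty, relatively open subset of $\{x\in\mathcal X_{\rm supp}:\hat f^{-1}(x)_l=u\}$. This rule uses only the test image, the training images, and their codes.

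We assume that outlines identify objects and their states:

**(O)** No ray through $\Omega$ is tangent to a fixed body. For $z,z'\in\mathcal Z_{\rm CPE}$, the set $\Gamma_j(z_j)\cap\Gamma_k(z'_k)$ has length zero unless $j=k$ and $z_k=z_k'$.

For example, take balls of different radii whose centers move in one plane that avoids the pinhole, in front of a floor that fills the frame. Their outlines are distinct ellipses, so (O) holds.

**Theorem 4.5 (Compositional Generalization of Inference).** *Let $f$ be as in Thm. 4.1 and satisfy (O). Let $\mathcal Z_{\rm supp}$ be aligned-connected, and let $\hat f$ disentangle the slots. Let $z^*\in\mathcal Z_{\rm CPE}$ be a scene obeying Defn. 2.2. Suppose that each object $k$ has an edge point in $z^*$ that is also one of its edge points in a training scene with $z_k=z_k^*$. Then exactly one value of slot $\pi(k)$ matches $f(z^*)$, namely the correct code $h_{\pi(k)}(z_k^*)$.*

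*In contrast, two generators can satisfy all these hypotheses, agree on $\mathcal Z_{\rm supp}$, and differ at $z^*$.*

**Intuition.** A new context changes the colors on both sides of an outline, but not its location. The proof is in Appx. C.

For smooth generators with polynomial interactions, Brady et al. (2026) argue that compositional generalization is most easily obtained by extrapolating a decoder and inverting it. For rendered scenes, Thm. 4.5 shows that the encoder can be determined even when the decoder is not.

### 4.4 Extending the Hierarchy of Interaction Orders

The results above need no analogue of sufficient independence. We now show that this is a general feature of non-integer orders.

Let $s>0$, $s\ne1$, and $n=\lceil s\rceil-1$. An *$s$-generator* is a homeomorphism $f$ from a connected open subset of $\mathbb R^{d_z}$ onto a subset of a Hilbert space, with the following regularity.

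- If $s<1$, then $\|f(z)-f(z')\|$ is locally comparable to $|z-z'|^s$. We put $T_z=\{0\}$.
- If $s>1$, then $f$ is an immersion and $D^nf$ is locally $(s-n)$-Hölder. We put $T_z=\operatorname{range}Df(z)$. In this case we also allow scalar slots.

Write $\Delta_vf(z)=f(z+v)-f(z)$.

**Definition 4.6 (Interaction of Order $s$).** Subspaces $V,W\subseteq\mathbb R^{d_z}$ *interact at order $s$ at $z$* if
$$\limsup_{\delta\to0}\ \delta^{-s}\sup\ \operatorname{dist}\big(\Delta_v\Delta_w\Delta_{c_1}\cdots\Delta_{c_{n-1}}f(z+u),\,T_z\big)>0.$$
The supremum is over $v\in V$, $w\in W$, and $u,c_i\in\mathbb R^{d_z}$, all of norm at most $\delta$. There are no $c_i$ if $n\le1$.

The generator has *interaction asymmetry of order $s$* if distinct slots interact nowhere at this order, while at almost every $z$ any two non-zero subspaces whose sum is a slot do interact.

Asm. 3.2 implies the case $s=1/2$. For smooth $f$ and integer $s=n+1$, we recover the $(n+1)$th order interactions of Brady et al. (2025), taken normal to the data manifold.

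**Theorem 4.7 (Disentanglement at Fractional Orders).** *Let $s>0$ be a non-integer, and let $f$ be an $s$-generator with interaction asymmetry of order $s$. Let $\hat f$ be an $s$-generator with the same image, whose distinct slots interact nowhere at order $s$. Then $\hat f$ groups the slots of $f$.*

*For every integer $s\ge2$ this statement is false, even for additive analytic generators.*

**Intuition.** Zooming in on the data manifold at order $s$ gives limit functions that are additive in both systems of slots. As in the Darmois–Skitovich theorem, this forces the systems to align unless polynomials intervene. No non-zero polynomial grows at a non-integer rate.

**Allowing Arbitrary Smooth Interactions.** For non-integer $s>1$, the theorem covers
$$f(z)=\Big(z,\ \sum_k\varphi(z_k)+g(z)\Big),\qquad\varphi(t)=\sum_{j\ge0}2^{-js}\cos(2^jt), \tag{4.3}$$
with scalar slots and *every* smooth interaction $g$. Here the observed dimension is only $d_z+1$. The proofs are in Appx. D.

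## 5 Method: First-Order Interaction Regularization

The regularizers of Brady et al. (2023, 2025) discourage different slots from affecting the same pixel. Such a penalty cannot vanish on the true generator of a scene with reflections. It can nevertheless be small enough.

For disjoint $A,A'$, the pixelwise effect of $A$ is $e_A=|y_A-y_\emptyset|+|y_{A\cup A'}-y_{A'}|$. Define $e_{A'}$ symmetrically. Both bound the interaction at each pixel, so
$$\|y_\emptyset-y_A-y_{A'}+y_{A\cup A'}\|^2\le\int_\Omega e_Ae_{A'}. \tag{5.1}$$
We call the right side the *overlap*. It is a finite-difference form of the compositional contrast of Brady et al. (2023). By (5.1), Thm. 4.2 remains true with overlaps in place of interactions. Its hypothesis can then still be met.

**Proposition 5.1.** *Let $f$ be as in Thm. 4.1. Fix a sufficiently small $\varepsilon>0$, then a sufficiently small $\delta>0$, and a set $U$ whose closed $2\delta$-neighborhood lies in $\mathcal Z_{\rm supp}$. For all large $N$, some neural autoencoder that reads and writes $N\times N$ pixel images has $K$ active slots and loss at most $\varepsilon\delta$ on $P$, with overlaps in place of interactions.*

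## 6 Conclusion

We derived interaction asymmetry from light transport, and showed that it identifies objects in the presence of occlusion, shadows, and reflections. The relevant order is one half, and at non-integer orders the principle needs no supplementary rank condition.

Our rendering model excludes touching bodies, transparency, point lights, and perfect mirrors. The last two can create sharp edges that move with several objects. Condition (V) excludes latents that change only color. Our guarantees concern models of small loss, and leave optimization and sample complexity open.

# Appendices

## A Light Transport Proofs

The conditions of Defn. 2.2 persist on a compact neighborhood of $\mathcal Z$, after slightly increasing $\alpha$. All constants $C$ below are uniform there. Distinct bodies are separated by a gap $g_0>0$, and each body $B$ contains a ball of radius $r_0>0$ about some point $o$.

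Put $B^t=o+(1+t)(B-o)$. If a convex body $\tilde B$ is within Hausdorff distance $\lambda r_0$ of $B$, with $\lambda<1$, then comparing support functions about $o$ gives
$$B^{-\lambda}\subseteq\tilde B\subseteq B^{\lambda}. \tag{A.1}$$

### A.1 Interactions Across Objects

**Lemma A.1.** *On each body, $L_z(\xi,\omega)$ is Lipschitz in $(z,\xi,\omega)$.*

*Proof.* Fix a color channel. The radiance is uniformly bounded because $\alpha<1$. It is then uniformly Lipschitz in $\omega$, by (2.1).

Write $x=X(z,\xi)$. For a point $x'=X(z,\xi')$ on another body, with normal $n'$, put $\theta=(x'-x)/|x'-x|$. A change of variables expresses the integral in (2.1) as
$$\int\rho\,L_z(\xi',-\theta)\,G\,V\,d\xi'+\int_{S^2}\rho\,L_\infty(\theta)\,\langle n,\theta\rangle_+V_\infty\,d\theta,\qquad G=\frac{\langle n,\theta\rangle_+\langle n',-\theta\rangle_+}{|x-x'|^2}\operatorname{Jac}X(z,\xi'). \tag{A.2}$$
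The first integral runs over the other bodies. The factor $V$ indicates that the segment $[x,x']$ meets no third body, and $V_\infty$ indicates that the ray in direction $\theta$ meets no other body. Since $|x-x'|\ge g_0$, the functions $G$ and $\theta$ are bounded and Lipschitz in $(z,\xi)$. On each body, $G\,d\xi'$ pushes forward to at most the measure $d\theta$.

Compare $(z,\xi)$ with $(\tilde z,\tilde\xi)$ at a small distance $\delta$. Corresponding points of corresponding segments move by at most $C\delta$. Choose $\lambda=C'\delta$ so that (A.1) holds for every perturbed body $\tilde B$ and all its translates by at most $C\delta$.

Call a direction from $x$ *bad* if, for some other body $B$, its ray meets $B^\lambda$ but not $B^{-\lambda}$. The directions meeting these two bodies form nested spherically convex sets at Hausdorff distance $O(\lambda)$. Such sets have perimeter at most $2\pi$. Hence the bad directions have measure $O(\delta)$.

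If $\theta$ is not bad, then $V_\infty$ is unchanged, by (A.1). We claim that $V$ is unchanged too. Let $B$ be a third body.

- If $[x,x']$ misses $B^\lambda$, then neither the original nor the perturbed segment is blocked by this body.
- Otherwise, the ray meets $B^\lambda$ in an interval that intersects $[x,x']$ and contains neither endpoint. The interval therefore lies in $[x,x']$. Since $\theta$ is not bad, the segment meets $B^{-\lambda}$, so both segments are blocked.

Now perturb (A.2) in three steps. Replacing $L_z$ by $L_{\tilde z}$ costs at most $\alpha\sup|L_z-L_{\tilde z}|$. Replacing $V$ and $V_\infty$ costs $O(\delta)$. Replacing the remaining Lipschitz factors, including the argument $-\theta$ of $L_{\tilde z}$, costs $O(\delta)$. Hence
$$|L_z(\xi,\omega)-L_{\tilde z}(\tilde\xi,\omega)|\le C\delta+\alpha\sup|L_z-L_{\tilde z}|.$$
Taking $\tilde\xi=\xi$ gives $\sup|L_z-L_{\tilde z}|\le C|z-\tilde z|/(1-\alpha)$. Substituting this back proves the lemma for small $\delta$. Boundedness handles the remaining pairs. ∎

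For a scene $z$ and a scale $\delta$, put $w_k(p)=\min\{1,\ \delta/\operatorname{dist}(p,\Gamma_k(z_k))\}$.

**Lemma A.2.** *If $z,z'$ differ only in slot $k$, by at most $\delta$, then $|f(z)(p)-f(z')(p)|\le Cw_k(p)$.*

*Proof.* Let $\tau=\operatorname{dist}(p,\Gamma_k(z_k))$, which is bounded above. Since $f$ is bounded, we may assume $\tau\ge C_1\delta$ for a large constant $C_1$.

Let $B$ be a body of object $k$, and let $B'$ be its position in $z'$. Then $B^{-\lambda}\subseteq B'\subseteq B^\lambda$ with $\lambda=C\delta$. For small $|t|$, the projection of $B^t$ is convex and within Hausdorff distance $C|t|$ of the projection of $B$. So there is a constant $c_0>0$ such that the ray through $p$ either misses $B^{c_0\tau}$ or meets $B^{-c_0\tau}$. For $C_1$ large, $\lambda\le c_0\tau$.

In the first case, the ray misses both $B$ and $B'$. In the second, consider the gauge function of $B$ about $o$. It is convex along the ray and equals $1$ at the entry point. It falls to at most $1-c_0\tau$ within a further distance $\operatorname{diam}B$. Put $\zeta=\lambda\operatorname{diam}B/(c_0\tau)$. By convexity, the gauge exceeds $1+\lambda$ more than $\zeta$ before the entry point, and reaches $1-\lambda$ at most $\zeta$ after it. The entry points into $B$ and $B'$ therefore differ by at most $\zeta\le C\delta/\tau$.

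For $C_1$ large, this is less than $g_0/2$. So the ray either escapes in both scenes, or first meets the same body in both, at parameters $\xi$ that differ by $O(\delta/\tau)$. Apply Lemma A.1. ∎

**Lemma A.3.** *Uniformly in $z\in\mathcal Z$, we have $\int_\Omega w_k^2\le C\delta$. Under (N), also $\int_\Omega w_jw_k=o(\delta)$ uniformly for $j\ne k$.*

*Proof.* A convex curve has length at most $2\pi R$ inside a disc of radius $R$. Apply this to the inner and outer parallel curves of each component of the outline. It follows that the $t$-neighborhood of $\Gamma_k$ has area at most $CRt$ inside the disc. Therefore
$$\int_{\rm disc}w_k^2\le\int_\delta^\infty2\delta^2t^{-3}\,CRt\,dt=2CR\delta. \tag{A.3}$$
This proves the first claim.

For the second, it suffices by compactness to consider sequences $z^i\to z$ and $\delta_i\to0$. Fix $\beta>0$. By (N), finitely many open discs of total radius at most $\beta$ cover $\Gamma_j(z_j)\cap\Gamma_k(z_k)$. By (A.3) and Cauchy–Schwarz, they contribute at most $C\beta\delta_i$.

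Outlines depend continuously on the scene. So there is $t_0>0$ such that, for large $i$, every pixel outside the discs is at distance at least $t_0$ from one of the two outlines. There $w_jw_k\le(\delta_i/t_0)(w_j+w_k)$, whose integral is $O(\delta_i^{3/2})$. Hence $\limsup\delta_i^{-1}\int w_jw_k\le C\beta$, and $\beta$ was arbitrary. ∎

### A.2 Interactions Within Objects

**Lemma A.4.** *Let $p$ be an edge point of object $k$ in the scene $z$. In suitable orthonormal coordinates $(\sigma,t)$ centered at $p$, the following hold for $z'$ near $z$.*

1. *Near $p$, the outline is a smooth graph $t=\gamma(\sigma,z'_k)$, and $D_{z_k}\gamma(0,z_k)$ is a non-zero multiple of $\nu_p$.*
2. *As $(q,z')\to(p,z)$, the value $f(z')(q)$ tends to two different limits on the two sides of the graph.*
3. *Points of the graph near $p$ are edge points in $z'$.*

*Proof.* Let $D(x,z'_k)$ be the signed distance to the tangent body, and put $\phi(q,z'_k)=\min_{u>0}D(u(q,1),z'_k)$. The body covers $q$ exactly when $\phi\le0$. At $(p,z_k)$ the minimum is unique and non-degenerate, by convexity and positive curvature. So $\phi$ is smooth nearby, and at $(p,z_k)$ we have $D_{z_k}\phi=-\nu_p$ and $\nabla_q\phi=u(n_1,n_2)$. The latter is non-zero because $n\perp(p,1)$. The implicit function theorem gives (1).

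Nearby rays that meet the body do so near the point of tangency, and meet nothing earlier. The other nearby rays either all meet the next body near one transversal intersection, or all escape. Lemma A.1 and the definition of an edge point give (2). The same continuity shows that all conditions in that definition persist, which gives (3). ∎

**Proof of Theorem 4.1.**

*Upper bound in (3.1).* For nearby scenes, change one slot at a time and apply Lemmas A.2 and A.3. For other scenes, use boundedness.

*Condition (i).* Suppose $\mu=0$, and put $\delta=|a-d|$. Then $b$ agrees with $d$ on a set $S$ of slots and with $a$ elsewhere, and $c$ does the opposite. Take the weights $w_k$ at $a$. Lemma A.2 gives, pointwise,
$$|f(b)-f(a)|+|f(d)-f(c)|\le C\sum_{k\in S}w_k,\qquad|f(c)-f(a)|+|f(d)-f(b)|\le C\sum_{j\notin S}w_j.$$
Each left side bounds $|\square f|$. By Lemma A.3, the integral of their product is $o(\delta)$. This proves (i). It also shows that the overlaps of $f$ itself are $o(\delta)$.

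*Condition (ii).* Suppose it fails for all $\Lambda$ and $r$. Then there is a sequence of quadruples with diameters tending to zero, with $\mu>0$, and with $\|\square f\|^2/\mu\to0$. Pass to a subsequence along which they converge to one scene $z\in\mathcal Z$ and a fixed slot $k$ attains the maximum in $\mu$.

Let $v'$ be the longer of $a_k-b_k$ and $c_k-d_k$. Let $w'$ be the longer of $a_k-c_k$ and $b_k-d_k$. Both have norm at least $\mu/2$. We may assume that their directions converge to unit vectors $v$ and $w$. By (V), there is an edge point $p$ with $\nu_p(v)\nu_p(w)\ne0$.

Let $J\neq0$ be the limit below the graph in Lemma A.4 minus the limit above it. Choose a rectangle $I\times I'$ about $p$, a ball about $z$, and $\kappa>0$ such that, for all scenes in the ball:

- the graph over $I$ stays in the rectangle;
- on each side of the graph, the image is within $|J|/8$ of its limit;
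- the derivative of $\gamma$ in every unit direction near $v$ or $w$ has modulus at least $\kappa$.

Write $\gamma_a=\gamma(\sigma,a_k)$, and similarly for $b,c,d$. Define the integer-valued function
$$\iota(\sigma,t)=\mathbf 1_{t<\gamma_a}-\mathbf 1_{t<\gamma_b}-\mathbf 1_{t<\gamma_c}+\mathbf 1_{t<\gamma_d}.$$
Far enough along the sequence, $|\square f-\iota J|\le|J|/2$ almost everywhere on the rectangle. Since $\iota$ is an integer, this gives $|\square f|^2\ge|J|^2|\iota|/4$.

For fixed $\sigma$, the integral of $|\iota|$ is the one-dimensional transport distance between $\{\gamma_a,\gamma_d\}$ and $\{\gamma_b,\gamma_c\}$. That is,
$$\int_{I'}|\iota|\,dt=\min\big\{|\gamma_a-\gamma_b|+|\gamma_c-\gamma_d|,\ \ |\gamma_a-\gamma_c|+|\gamma_b-\gamma_d|\big\}.$$
By the mean value theorem, this is at least $\kappa\min(|v'|,|w'|)\ge\kappa\mu/2$. Integrating over $\sigma$ gives $\|\square f\|^2\ge|I||J|^2\kappa\mu/8$, a contradiction.

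*Lower bound in (3.1).* For $|z-z'|\le r$, apply (ii) to $(z,z',z,z)$. For the remaining pairs, use continuity, injectivity, and compactness, and enlarge $\Lambda$. ∎

### A.3 Verifying Condition (V)

By Lemma A.4, one edge point yields an arc of edge points. It therefore suffices that $\nu_p(v)$ has finitely many zeros on this arc for each $v\ne0$.

For translations, $\nu_p(v)=\langle n,v\rangle$. The tangent plane passes through the pinhole, so $\nu_p(v)=0$ means that it contains the line $\mathbb Rv$. At most two supporting planes of a smooth convex body contain a given line. Each touches the body in at most one point of positive curvature. So there are at most two zeros.

For a positively curved body with $X$ real-analytic, $\nu_p(v)$ is analytic along the outline, which is a closed analytic curve. It has finitely many zeros unless it vanishes identically.

## B Disentanglement Proofs

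**Proof of Theorem 4.2.** Put $\eta=\varepsilon\delta$ and $\beta=25\Lambda\eta\le\delta/20$. For each pair in $P$ and each $A$, choose $b^A\in\mathcal Z$ with $\|y_A-f(b^A)\|\le\sqrt\eta$. Take $b^\emptyset=z$ and $b^{[\hat K]}=z'$. We use two facts.

**(a)** For disjoint $A,A'$, the triangle inequality gives $\|\square f(z,b^A,b^{A'},b^{A\cup A'})\|\le5\sqrt\eta$. If this quadruple has diameter at most $r$, then its $\mu$ is at most $\beta$.

**(b)** Each pair has a neighborhood in $P$ on which every $y_A$ stays within $\sqrt\eta$ of its value at that pair. By (3.1), every $b^A$ then stays within $9\Lambda\eta\le\beta$ of its value at that pair.

*Step 1: each object comes from one of the two scenes.* Let $M=\max_A|b^A-z|$. If $M\le3\delta$, then (a) applies with $A'=A^c$, and gives
$$\min\{|b^A_k-z_k|,\ |b^A_k-z'_k|\}\le\beta\qquad\text{for all }A,k. \tag{B.1}$$
In that case $M\le\delta+\beta\le2\delta$. So $M$ takes no value in $(2\delta,3\delta]$. By (b), the set $\{M\le2\delta\}$ is open and closed in $P$. It contains the pairs with $z'=z$, where $y_A=y_\emptyset$ and hence $M\le4\Lambda\eta$. Since $P$ is connected, $M\le2\delta$ and (B.1) hold on all of $P$.

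*Step 2: the choice of scene is constant.* Let $P_k\subseteq P$ consist of the pairs with $|z'_k-z_k|>10\beta$. In the coordinates $(z,z'-z)$, it is a product of $U$, a spherical shell, and balls. It is non-empty, and it is connected because $m_k\ge2$.

On $P_k$, (B.1) determines a unique $\chi_k(A)\in\{0,1\}$ with
$$|b^A_k-z_k-\chi_k(A)(z_k'-z_k)|\le\beta. \tag{B.2}$$
If $\chi_k(A)$ changed arbitrarily near some pair, then (b) would force $|z'_k-z_k|\le4\beta$ at that pair. So $\chi_k(A)$ is locally constant, and hence constant, on $P_k$.

*Step 3: each object belongs to one slot.* Let $A,A'$ be disjoint. Both expressions in the minimum defining $\mu$ are at least $|a_k-b_k-c_k+d_k|$. So (a) gives $|z_k-b^A_k-b_k^{A'}+b_k^{A\cup A'}|\le\beta$. Combining this with (B.2), on $P_k$,
$$|\chi_k(A\cup A')-\chi_k(A)-\chi_k(A')|\cdot|z'_k-z_k|\le4\beta.$$
Thus $\chi_k$ is additive. It takes values in $\{0,1\}$, and $\chi_k([\hat K])=1$. So there is a unique slot $\pi(k)$ such that $\chi_k(A)=1$ exactly when $\pi(k)\in A$.

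*Step 4: the estimate.* Slot $k$ of $b^A-z^{\pi^{-1}(A)}$ has norm at most $\beta$ on $P_k$, by (B.2). Elsewhere on $P$ it has norm at most $11\beta$, by (B.1). Hence
$$\|y_A-f(z^{\pi^{-1}(A)})\|\le\sqrt\eta+\sqrt{11\Lambda\beta}\le18\Lambda\sqrt\eta.\qquad∎$$

The proof used the decoder only at the recombined codes of pairs in $P$.

**Proof of Theorem 4.3.** Exhaust $\mathcal Z_{\rm supp}$ by increasing connected open sets $U_j$ with compact closures in $\mathcal Z_{\rm supp}$. Choose $\varepsilon_j\downarrow0$.

The set of codes is open, and $h$ is uniformly continuous on compact sets. So for small $\delta_j$, all recombined codes of the pairs associated with $U_j$ and $\delta_j$ lie in the domain of $\hat f$. The reconstruction and validity terms then vanish. By (4.2) and (3.1), we may choose $\delta_j\to0$ so that the loss is at most $\varepsilon_j\delta_j$. Thm. 4.2 gives maps $\pi_j$. Pass to a subsequence on which they all equal one map $\pi$.

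Let $Q$ be a product of open balls with closure in $\mathcal Z_{\rm supp}$. Fix $l$, and let distinct $z,z^*\in Q$ agree on the slots in $\pi^{-1}(l)$. We walk from $z$ towards $z^*$ while holding model slot $l$ fixed. Put $N=\lceil|z^*-z|/\delta_j\rceil$ and $v=(z^*-z)/N$, and define
$$\zeta_0=z,\qquad\zeta_{i+1}=f^{-1}\big(y_{[\hat K]\setminus\{l\}}(\zeta_i,\zeta_i+v)\big).$$
By construction, $h_l(\zeta_{i+1})=h_l(\zeta_i)$. Since $v$ vanishes on $\pi^{-1}(l)$, (4.1) and (3.1) give
$$|\zeta_{i+1}-\zeta_i-v|\le324\Lambda^3\varepsilon_j\delta_j$$
as long as $\zeta_i\in U_j$. The total deviation from the straight path is at most $324\Lambda^3\varepsilon_j(|z^*-z|+\delta_j)$, which tends to zero. So for large $j$ the walk stays in $Q\subseteq U_j$, and its endpoint tends to $z^*$. Continuity gives $h_l(z^*)=h_l(z)$.

Thus on $Q$, each $h_l$ depends only on the slots in $\pi^{-1}(l)$. It is injective in them because $h$ is injective on the product $Q$. It is non-constant because $h(Q)$ is open, so $\pi$ is onto. ∎

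**Proof of Proposition 5.1.** Let $\Pi_N$ average an image over an $N\times N$ grid. These operators converge to the identity uniformly on the compact set $f(\mathcal Z)$. By Tietze's theorem, $f^{-1}$ extends from $f(\mathcal Z)$ to a continuous map $g$ on $L^2$.

Take the encoder $g\circ\Pi_N$ and the decoder $\Pi_N\circ f$, the latter extended continuously from $\mathcal Z$. As $N\to\infty$, the code of $f(z)$ tends uniformly to $z$. So $y_A$ tends to $f(z^A)$ uniformly on $P$.

In this limit, the reconstruction and validity terms vanish, and the overlaps are $o(\delta)$ by the proof of Thm. 4.1. Exchanging any one slot changes the image by at least $\sqrt{\delta/\Lambda}$ for some pair, so all slots are active when $\varepsilon$ is small. The required inequalities therefore hold strictly for small $\delta$ and large $N$. The encoder and decoder are continuous maps between finite-dimensional spaces, so the inequalities survive uniform approximation on compact sets by neural networks. ∎

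## C Compositional Generalization Proofs

**Proof of Theorem 4.5.** Put $l=\pi(k)$.

*The correct value matches.* Let $z$ be a training scene with $z_k=z_k^*$ that has an edge point of object $k$ in common with $z^*$. By Lemma A.4, a fixed arc of $\Gamma_k(z_k^*)$ consists of essential discontinuities of $f(z^*)$, and also of $f(z')$ for all $z'$ near $z$ with $z'_k=z_k^*$. By local injectivity of $h_l$, these $z'$ form a relatively open subset of $\{h_l=h_l(z_k^*)\}$.

*No other value matches.* By Lemma A.1 and (O), every image is continuous away from the outlines of its objects. So by (O) again, $f(z)$ can share an edge with $f(z^*)$ only if $z_j=z_j^*$ for some $j$.

Suppose that $u$ matches, and take a scene $z$ in the corresponding relatively open set. Small changes to slots other than $k$ keep $z$ in this set, so we may arrange $z_j\ne z_j^*$ for all $j\ne k$. Then $z_k=z_k^*$, and $u=h_l(z_k^*)$.

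*The image is not determined.* Take a black sky and two non-reflecting balls that emit constant red and green light. The red ball has center $(z_1,1)$ and radius $1/50$. The green ball has center $t(z_2,1)$ and radius $t/100$, where $t=1/2$ for one generator and $t=2$ for the other. Its outline does not depend on $t$.

Let $\mathcal Z_{\rm supp}$ be a thin convex neighborhood of the segment
$$z_1=(u,0),\qquad z_2=(u+\tfrac14,0),\qquad|u|\le\tfrac14.$$
On this set the balls never overlap in the image, so the generators agree. The outline of a ball determines its center divided by its radius. This gives (O), (N), and injectivity, and (V) holds by Appx. A.3.

At $z_1^*=(0,0)$ and $z_2^*=(1/50,0)$, the outlines cross and both balls keep edge points. The region of overlap is green for $t=1/2$ and red for $t=2$. ∎

## D Fractional Order Proofs

**Proof of Theorem 4.7.** Let $s$ be a non-integer and $h=\hat f^{-1}\circ f$. The two latent dimensions agree by invariance of domain. If $s<1$, then $h$ is locally bi-Lipschitz. If $s>1$, compose both generators with the projection onto a tangent space of $\hat f$. The inverse function theorem then shows that $h$ is a diffeomorphism of class $C^{n,s-n}$, and that the tangent spaces agree.

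Fix a point $z$ at which $h$ is differentiable and the within-slot condition holds. Almost every point qualifies, and $M=Dh(z)$ is invertible.

*Step 1: the remainders agree.* Let $R(v)$ be the remainder of the degree-$n$ Taylor expansion of $f$ at $z$, projected onto $T_z^\perp$. Define $\hat R$ in the same way for $\hat f$ at $h(z)$. Both are $O(|v|^s)$. We claim that
$$R(v)=\hat R(Mv)+o(|v|^s). \tag{D.1}$$
For $s<1$, this follows from $R(v)=\hat R(Mv+o(|v|))$ and Hölder continuity.

For $s>1$, write $h(z+v)-h(z)=Q(v)+O(|v|^s)$ with $Q$ a polynomial. Let $\hat P$ be the projected Taylor polynomial of $\hat f$. It has no linear term, so substituting this expansion into $\hat P$ gives $\hat P(Q(v))+O(|v|^{s+1})$. Substituting it into $\hat R$ gives $\hat R(Mv)+o(|v|^s)$, because $D\hat R(v)=O(|v|^{s-1})$. Terms of $\hat P\circ Q$ of degree above $n$ are $o(|v|^s)$, since $s<n+1$. So $R(v)-\hat R(Mv)$ is a polynomial of degree at most $n$, plus $o(|v|^s)$. That polynomial is $O(|v|^s)$, and hence zero.

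*Step 2: limits detect interactions.* A *blow-up* of $f$ is a locally uniform limit of functions
$$v\mapsto\delta_i^{-s}\langle e_i,R(\delta_iv)\rangle,\qquad\delta_i\to0,\quad\|e_i\|=1.$$
Every such sequence has a convergent subsequence, by Arzelà–Ascoli. Every blow-up $F$ satisfies $|F(v)|\le C|v|^s$ on $\mathbb R^{d_z}$. By (D.1), $F\circ M^{-1}$ is a blow-up of $\hat f$. We take derivatives of $F$ as distributions.

$(*)$ *If a second derivative of $F$ is a polynomial $p$, then $p=0$.*

Indeed, for any test function $\psi$, integration by parts gives $|\int p(tx)\psi(x)\,dx|\le C_\psi t^{s-2}$ for all $t>0$. The integral is a polynomial in $t$. Since $s-2$ is not an integer, the bounds at $0$ and at $\infty$ force it to vanish.

The differences in Defn. 4.6 annihilate polynomials of degree $n$. So, by compactness, $V$ and $W$ fail to interact exactly when these differences annihilate every blow-up. Equivalently, for all blow-ups $F$ and all $v\in V$, $w\in W$, the derivative $\partial_v\partial_wF$ is a polynomial of degree at most $n-2$ (zero if $n\le1$). By $(*)$, this is equivalent to $\partial_v\partial_wF=0$. The same criterion applies to $\hat f$.

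*Step 3: $M$ respects the slots.* Fix a model slot $l$. Let $Y$ be its preimage under $M$, and let $Y'$ be the preimage of the sum of the other model slots. Let $a\in Y$, $b\in Y'$, and let $F$ be a blow-up. Distinct slots of $\hat f$ do not interact, and neither do those of $f$. Hence
$$0=\partial_a\partial_bF=\sum_kH_k,\qquad H_k=\partial_{a_k}\partial_{b_k}F.$$
The derivatives of $H_k$ along slots other than $k$ vanish. Differentiating the displayed identity shows that its derivatives along slot $k$ vanish too. So $H_k$ is constant, and $H_k=0$ by $(*)$.

The projections of $Y$ and $Y'$ to slot $k$ therefore do not interact. Their sum is the whole slot, so one of them is zero. This holds for every $l$. Hence exactly one model slot $\pi_z(k)$ has a preimage with non-zero projection to slot $k$. Counting dimensions, $M$ maps $\bigoplus_{\pi_z(k)=l}\mathbb R^{m_k}$ onto model slot $l$, for each $l$.

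*Step 4: $\pi_z$ is constant.* For $s>1$, the invertible matrices with different block patterns form finitely many disjoint, relatively closed sets. The claim follows from continuity of $Dh$ and connectedness.

For $s<1$, we need a multi-slot version of the rigidity theorem for split differentials of Kleiner, Müller, Székelyhidi, and Xie (see Kleiner et al., 2024, Thm. 1.1). We follow their approach through closed forms. Let $g_1,g_2$ be two coordinates of slot $k$ of $h^{-1}$. These are locally Lipschitz functions of the code $u$. The form $\varpi=dg_1\wedge dg_2$ is non-zero almost everywhere, and it is closed as a distribution, by mollification.

By Step 3, $\varpi=\sum_l\varpi_l$, where $\varpi_l$ involves only differentials of model slot $l$. Up to null sets, $\varpi_l$ is non-zero exactly where $\pi_z(k)=l$. Consider the components of $d\varpi=0$ with two indices in slot $l$ and one outside it. They show that, on any box, $\varpi_l$ depends only on $u_l$. Thus $\{\pi_z(k)=l\}$ is a cylinder over slot $l$, up to a null set. Cylinders of positive measure over different slots intersect in positive measure, so only one $l$ occurs in each box. By connectedness, $\pi_z$ is almost everywhere equal to one map $\pi$.

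In both cases, $h_l$ is locally Lipschitz and its derivatives outside $\pi^{-1}(l)$ vanish almost everywhere. So it locally depends only on those slots. Its injectivity and the surjectivity of $\pi$ follow as in the proof of Thm. 4.3.

*Integer orders.* For an integer $s\ge2$, let
$$f(z_1,z_2)=(e^{z_1},\ e^{z_2},\ e^{2z_1}+e^{2z_2}).$$
This generator is additive. Moreover, $\partial_k^sf-\partial_kf=(0,0,(2^s-2)e^{2z_k})$ is never tangent to its image. So $f$ has interaction asymmetry of order $s$.

Let $O$ be the rotation by $45^\circ$, and put $\hat f(u)=(Ou,\ u_1^2+u_2^2)$ on $O^{-1}((0,\infty)^2)$. This model is additive and has the same image, but each of its slots depends on both $z_1$ and $z_2$. (The paraboloid is a classical surface of double translation; see Agostini et al., 2020.) ∎

**Verification of Example (4.3).** The lacunary series $\varphi$ is of class $C^{n,s-n}$, with bounded norm. Cross-slot differences involve only $g$, and are $O(\delta^{n+1})=o(\delta^s)$.

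Suppose that slot $k$ did not interact with itself at $z$. Every blow-up would be affine along that axis, and hence zero on it by the growth bound. The last coordinate direction is not tangent to the image, so the Taylor remainder of $\varphi$ at $z_k$ would be $o(|t|^s)$.

Choose a Schwartz function $\psi$ whose Fourier transform is supported in $(1/2,2)$ and is non-zero at $1$. It annihilates polynomials, so dominated convergence would give
$$\int\varphi(z_k+t)\,2^j\psi(2^jt)\,dt=o(2^{-js}).$$
But only the $j$th term of $\varphi$ contributes to this integral, so its modulus is a fixed non-zero multiple of $2^{-js}$. This is a contradiction. ∎
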